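# The Price of Fusing Regression and Classification: One Estimator for All Bounded Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional mean is the best prediction under every Bregman divergence, but the best estimator of it may depend on the divergence. We determine the worst-case cost of using one estimator for all of them. The response has $K\ge2$ classes, the model is any dominated family of distributions, and the losses are all Bregman divergences whose generating functions have slope at most one. Put $\alpha_0=0$ and $\alpha_k=2/\{K+2+1/(2^k-1)\}$. For each $k\ge1$ we prove the existence of a randomized estimator, depending on the model but not on the loss and using $n+o(n)$ observations, whose risk under every loss is at most $k$ times the minimax risk for $n$ observations, plus $n^{-\alpha_k+o(1)}$. Matching lower bounds hold for models that may vary with $n$. The worst-case price at accuracy $n^{-\alpha}$ is therefore a staircase. It tends to exactly $k$ when $\alpha_{k-1}<\alpha<\alpha_k$, and it grows polynomially when $\alpha>2/(K+2)$. For uniformly smooth divergences there is a single transition, at $\alpha=2/(K+1)$.

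**Key words and Phrases:** Convex Functions; Loss Function; Minimax Risk; Multi-class Classification; Omniprediction; Prediction Error.

**Short title:** The Price of Fusing Regression and Classification

## 1 Introduction

An estimate of class probabilities often serves several purposes. One user scores it by squared error, another turns it into a classifier, and a third has unequal costs and many possible actions. Each user's excess loss is a Bregman divergence (BD), and each would be best served by the true probabilities. It does not follow that they are best served by the same estimator.

Zhang and Jiang (2006) studied regression and classification together under BD. They found that the limit law of a parametric minimum BD estimator depends on the loss, while that of a univariate local polynomial estimator does not. This contrast suggests a question about all models and all estimators. When can one estimator do as well, under every BD, as the best estimator designed for that BD?

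Conflicts between losses are known in particular models. Cai, Low and Zhao (2007), for example, found a logarithmic trade-off between global and pointwise risks. Omniprediction (Gopalan et al., 2022) seeks one predictor that competes with a fixed class of functions under many losses. For binary responses, near-optimal bounds in terms of the complexity of that class are due to Okoroafor, Kleinberg and Kim (2025) and Gibbs and Tibshirani (2025). They use the representation of a binary BD as a mixture of misclassification losses, which is unavailable for $K\ge3$. For $K$ classes, Hu, Tian and Yang (2026) obtain an additive error of order $n^{-1/(K+1)}$; see also arXiv:2612.32399. Chernov and Vovk (2009) and Liu, Luo and Ratliff (2026) treat families of mixable losses. In sequential forecasting without covariates, Frongillo et al. (2026) asked for the optimal regret under every proper loss at once, and arXiv:2612.25866 attains it within a factor $K\log n$.

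Our benchmark is the actual minimax risk of each loss in an arbitrary dominated model, with no smoothness or entropy assumption on the model. We consider bounded divergences and allow the common estimator to be randomized and to use $o(n)$ extra observations. For losses whose minimax risk is at least $n^{-\alpha}$, the worst-case answer has three regimes.

- If $\alpha<2/(K+3)$, nothing is lost, even in the constant.
- Between $2/(K+3)$ and $2/(K+2)$ the rate is preserved, but the risk is multiplied by exactly $2,3,4,\ldots$ on successive explicit open intervals.
- If $\alpha>2/(K+2)$, the rate itself can be lost.

Section 2 defines the problem. Section 3 gives the upper and lower bounds. Section 4 treats smooth losses, finite lists of losses and nonparametric models, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Bregman Divergence and Minimax Risk

### 2.1 Bounded Bregman divergence

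Put $D=K-1$ and $\Omega=\{\mu\in\mathbb R^D:\mu_j\ge0,\ \sum_j\mu_j\le1\}$. The response $Y$ takes values in $\Omega$. Class labels are the $K$ vertices, and $K=2$ also covers regression with $Y\in[0,1]$. Write $m_P(x)=E_P(Y\mid X=x)$.

For a concave function $q$ on $\Omega$ and a measurable choice of supergradient $q'$, let
$$Q(\nu,\mu)=-q(\nu)+q(\mu)+(\nu-\mu)\cdot q'(\mu).\tag{2.1}$$
Let $\mathcal Q$ be the class of these divergences with Euclidean norm $|q'|\le1$. Every BD that is bounded on $\Omega\times\Omega$ is a multiple of a member of $\mathcal Q$. This includes the quadratic loss and misclassification with any cost matrix. It excludes the deviance and the exponential loss.

We use the Pythagorean equality (Zhang and Jiang, 2006, Theorem 2) in conditional form. If $M\in\Omega$ is random, $p=E(M\mid\mathcal F)$, and both $Q$ and $\mu$ are $\mathcal F$-measurable, then (2.1) gives
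$$E\,Q(M,\mu)=E\{q(p)-q(M)\}+E\,Q(p,\mu).\tag{2.2}$$

### 2.2 The price of a common estimator

A model $\mathcal P$ is a set of distributions of $(X,Y)$. Estimators are computed from independent observations, may be randomized, and may depend on $\mathcal P$. For an independent test point $X$, define
$$r(\hat m;Q)=\sup_{P\in\mathcal P}E_P\,Q\{m_P(X),\hat m(X)\},\qquad R_n(Q)=\inf_{\hat m}r(\hat m;Q),$$
where the infimum is over estimators using $n$ observations. By (2.2), this risk is the prediction error in excess of that of the Bayes rule.

The *price at accuracy* $n^{-\alpha}$ is
$$\Pi_n(\alpha)=\sup_{\mathcal P}\ \inf_{\hat m}\ \sup_{Q\in\mathcal Q}\ \frac{r(\hat m;Q)}{\max\{R_n(Q),n^{-\alpha}\}}.\tag{2.3}$$
Here $\mathcal P$ ranges over dominated models and $\hat m$ uses $n+\lceil n/\log n\rceil$ observations.

## 3 Simultaneous Estimation under Bregman Divergence

Set $\alpha_0=0$ and
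$$\alpha_k=\frac{2}{K+2+1/(2^k-1)},\qquad k=1,2,\ldots.$$

### 3.1 Upper bound

**Theorem 1** *Assume Condition A in the Appendix, that is, $Y\in\Omega$ and $\mathcal P$ is dominated. Let $n\ge0$, $N\ge2$ and $k\ge1$ be integers. There is a randomized estimator $\hat m$, using $n+N$ observations, such that*
$$r(\hat m;Q)\le k\,R_n(Q)+Ck^2N^{-\alpha_k}\log^2N\qquad\text{for all }Q\in\mathcal Q.$$
*The constant $C$ depends only on $K$.*

The remainder involves neither the model nor the dimension of $X$. Taking $k=\lceil\log_2(1+\log N)\rceil$ gives a factor of order $\log\log N$ and a remainder of order $N^{-2/(K+2)}\log^3N$.

The exponents arise as follows. A least favorable prior may make the loss informative about the distribution. Side information of $H$ nats moves the posterior mean by about $(H/N)^{1/2}$. At accuracy $\tau$, a move of size $s$ matters only where $q$ bends by $\tau$ within distance $s$, and we show that these parts of $q$ can be described in about $s\tau^{-K/2}$ nats. We therefore reveal $q$ in stages, at scales satisfying
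$$s_1=\tau,\qquad s_{i+1}=Ns_i^2\tau^{K/2}.\tag{3.1}$$
Each stage costs at most one minimax risk. All of $q$ has been revealed when $s_{k+1}=\sqrt\tau$, and this equation gives $\tau=N^{-\alpha_k}$.

### 3.2 Lower bound

Every one of these stages can be necessary.

**Theorem 2** *Fix $K\ge2$.*

*(a) Let $k\ge1$ and $\alpha>\alpha_{k-1}$. There is $\gamma>0$ such that, for all large $n$, some finite model with $K$-class responses and some finite family $\mathcal Q_n\subset\mathcal Q$ have the following properties. Each $Q\in\mathcal Q_n$ has $R_n(Q)\le n^{-\alpha}$, whereas every estimator using at most $n^{1+\gamma}$ observations satisfies*
$$\max_{Q\in\mathcal Q_n}r(\hat m;Q)\ge\{k-o(1)\}\,n^{-\alpha}.$$

*(b) If $\alpha>2/(K+2)$, the same holds with $n^{\gamma}$ in place of $k-o(1)$.*

Thus the gap persists when the common estimator receives polynomially more data.

### 3.3 The exact price

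**Corollary 1** *For $K\ge2$ and $k\ge1$,*
$$\lim_{n\to\infty}\Pi_n(\alpha)=k\qquad\text{if }\alpha_{k-1}<\alpha<\alpha_k.$$
*If $\alpha>2/(K+2)$, then $\Pi_n(\alpha)\ge n^\gamma$ for some $\gamma>0$ and all large $n$.*

This follows from Theorem 2 and from Theorem 1 with $N=\lceil n/\log n\rceil$. The first breakpoints are listed below.

| Classes | $\alpha_1$ | $\alpha_2$ | $\alpha_3$ | Limit |
|---|---|---|---|---|
| 2 | 2/5 | 6/13 | 14/29 | 1/2 |
| 3 | 1/3 | 3/8 | 7/18 | 2/5 |
| $K$ | $2/(K+3)$ | $6/(3K+7)$ | $14/(7K+15)$ | $2/(K+2)$ |

## 4 Applications to Regression and Classification

### 4.1 Smooth losses

Let $\mathcal Q^{\rm sm}\subset\mathcal Q$ consist of the divergences for which $q'$ is 1-Lipschitz.

**Theorem 3** *(a) Under Condition A, for $n\ge0$ and $N\ge2$, some randomized estimator using $n+N$ observations satisfies*
$$r(\hat m;Q)\le R_n(Q)+CN^{-2/(K+1)}\log N\qquad\text{for all }Q\in\mathcal Q^{\rm sm},$$
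*where $C$ depends only on $K$.*

*(b) If $\alpha>2/(K+1)$, the conclusion of Theorem 2(b) holds with $\mathcal Q_n\subset\mathcal Q^{\rm sm}$.*

For these losses the price passes directly from one to a power of $n$. The staircase appears when a generating function may combine sharp bends, as in classification, with gentle bends, as in regression.

### 4.2 A finite list of losses

**Proposition 1** *Under Condition A, for $n\ge0$, $N\ge1$ and any finite $\mathcal Q_0\subset\mathcal Q$, some randomized estimator using $n+N$ observations satisfies*
$$r(\hat m;Q)\le R_n(Q)+C\{\log(2|\mathcal Q_0|)/N\}^{1/2}\qquad\text{for all }Q\in\mathcal Q_0.$$

Polynomially many losses therefore carry no price at accuracies $n^{-\alpha}$ with $\alpha<1/2$. The steps in Corollary 1 require a much richer family.

### 4.3 Nonparametric models

Suppose that a dominated model has minimax squared error of order $n^{-2s/(2s+d)}$, the usual rate for smoothness $s$ and $d$ covariates. Consider all $Q\in\mathcal Q$ whose minimax risk is at least a fixed multiple of this rate. They include all $Q$ with $Q(\nu,\mu)\ge c_0|\nu-\mu|^2$, for a fixed $c_0>0$.

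If $d>(K+1)s$, Theorem 1 gives one estimator, using $n+o(n)$ observations, with risk at most $\{1+o(1)\}R_n(Q)$ uniformly over these losses. No formula for the minimax constants is needed. If $d>Ks$, the same holds with a bounded factor.

## 5 Discussion

The dependence of optimal estimation on the loss is governed, in the worst case, by the accuracy sought and the number of classes. Several limitations should be noted. The upper bounds use a minimax theorem and do not supply an efficient algorithm. The lower-bound models vary with $n$, and a particular model may have a smaller price. We have not determined the price at the breakpoints, its exact exponent beyond $2/(K+2)$, or its behavior for unbounded divergences.

## Appendix: Proofs of Main Results

**Condition A:**

A1. $Y\in\Omega$ almost surely under every $P\in\mathcal P$.

A2. All $P\in\mathcal P$ are absolutely continuous with respect to one $\sigma$-finite measure.

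Below, $C$ denotes constants depending only on $K$. We write $B(x,s)$ for a closed Euclidean ball and $B_r=B(0,r)$, so that $\Omega\subset B_1$. The number $\tau>0$ is smaller than a constant depending on $K$, and $\varepsilon=\tau\log(1/\tau)$.

For $Q\in\mathcal Q$ put $\phi=-q$ and $\phi'=-q'$, normalized by $\phi(0)=0$. Extend $\phi$ to $\mathbb R^D$ as the supremum of the planes $\phi(\mu)+\phi'(\mu)\cdot(x-\mu)$, $\mu\in\Omega$. The extension is convex and 1-Lipschitz, and each $\phi'(\mu)$ remains a subgradient.

### Three lemmas

For a smooth convex $F$ on $\mathbb R^D$, let $\|h\|_x^2=h^T\nabla^2F(x)h$. Call $F$ *admissible* if it is self-concordant, meaning $|\nabla^3F(x)[h,h,h]|\le2\|h\|_x^3$, and if
$$\tau^{-1}I\preceq\nabla^2F\preceq C\tau^{-2}I,\qquad |\nabla F|\le C/\tau\ \text{ on }B_3.$$
The sum of two admissible functions is admissible after doubling $C$.

Let $\mathcal E_F(x,r)=\{y:\|y-x\|_x\le r\}$, and let $w_F(x)\le\sqrt\tau$ be the shortest semi-axis of $\mathcal E_F(x,1)$. By Nesterov and Nemirovskii (1994, Theorem 2.1.1),
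$$(1-r)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-r)\qquad\text{if }\|y-x\|_x\le r<1.\tag{A.1}$$
Hence $w_F(y)\ge w_F(x)-|y-x|$, so $w_F$ is 1-Lipschitz. Also, if two ellipsoids of radius $1/4$ meet, the norms at their centers agree within a factor 2.

**Lemma 1** *For every convex 1-Lipschitz $\phi$ there is a smooth convex $f_\phi$ such that $|f_\phi-\phi|\le C\varepsilon$ on $B_3$ and $F_\phi=(f_\phi+|x|^2/2)/\tau$ is admissible.*

*Proof.* The function $\phi^*(a)=\max_{x\in B_3}\{a\cdot x-\phi(x)\}$ is convex and 3-Lipschitz. Define
$$f_\phi(x)=\tau\log\int_{|a|\le2}\exp[\{a\cdot x-\phi^*(a)\}/\tau]\,da.$$
For $x\in B_3$, the expression in braces is at most $\phi(x)$. It is at least $\phi(x)-6\tau$ when $a$ is within $\tau$ of a subgradient at $x$. This proves the approximation.

The derivatives of $f_\phi/\tau$ are the cumulants of $a/\tau$ under a log-concave density on $B_2$, which gives the gradient and Hessian bounds. A centered real log-concave variable $\xi$ satisfies $|E\xi^3|\le2(E\xi^2)^{3/2}$ (Bubeck and Eldan, 2015). This gives self-concordance, which is preserved by adding a convex quadratic. ∎

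The next lemma refines the count $\tau^{-D/2}$ behind the entropy bound of Bronshtein (1976). Integrating the Hessian determinant of a logarithmic Laplace transform is a device of Klartag (2006). Arya et al. (2022) give related volume-sensitive counts for caps of convex bodies.

**Lemma 2** *Let $F$ be admissible and let $w_F\le s$ on $A\subset B_2$. There are at most $Cs\tau^{-K/2}$ centers $c\in A$ such that the ellipsoids $\mathcal E_F(c,1/10)$ cover $A$, and any $\mathcal E_F(y,1/4)$ meets at most $C$ of the ellipsoids $\mathcal E_F(c,1/4)$.*

*Proof.* Consider centers in $A$ whose ellipsoids of radius $1/32$ are disjoint. By (A.1),
$$\int_{\mathcal E_F(c,1/32)}\det\nabla^2F\ \ge\ C^{-1}\{\det\nabla^2F(c)\}^{1/2}\ \ge\ C^{-1}s^{-1}\tau^{-(D-1)/2}.$$
Since $\nabla F$ is injective, these integrals sum to at most the volume of $\nabla F(B_3)$, which is at most $C\tau^{-D}$. This bounds the number of centers.

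Take a maximal such family. For $y\in A$, the ellipsoid $\mathcal E_F(y,1/32)$ meets some $\mathcal E_F(c,1/32)$, so $\|y-c\|_c\le3/32$. Finally, if $\mathcal E_F(c,1/4)$ meets $\mathcal E_F(y,1/4)$, then $\mathcal E_F(c,1/32)$ lies in $\mathcal E_F(y,1)$ and contains a translate of $\mathcal E_F(y,1/64)$. Comparing volumes proves the last claim. ∎

To each center we attach a *cell*, a closed ellipsoid lying between $\mathcal E_F(c,1/8)$ and $\mathcal E_F(c,1/4)$. All semi-axes lie between $\tau/C$ and $\sqrt\tau$. By rounding the coefficients of the ellipsoids, we may therefore choose every cell from one fixed list of at most $\tau^{-C}$ ellipsoids.

For the third lemma, give $\Theta=(P,Q)$ a finitely supported prior. Given $\Theta$, draw $Z_i=(X_i,Y_i)$, $i\le n+N$, and the test point $X$ independently from $P$. Let $T$ be independent and uniform on $\{n,\ldots,n+N-1\}$. Put
$$M=m_P(X),\qquad \mu_t(x)=E(M\mid Z_1,\ldots,Z_t,X=x),$$
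$$W=(T,Z_1,\ldots,Z_T,X),\qquad p_0=\mu_T(X)=E(M\mid W).$$
The random sample size follows Yang and Barron (1999), and the proof uses the calibration of Bayesian forecasts (Dawid, 1982).

**Lemma 3** *If $J$ is a function of $(\Theta,Z_1,\ldots,Z_{n+N})$ with at most $e^H$ values, then*
$$E\,|E(M\mid W,J)-p_0|^2\le80H/N.$$

*Proof.* For each value $j$, let $\xi_{j,t}$ be an adapted sequence bounded by 4 in absolute value, with conditional means $\bar\xi_{j,t}$ and conditional second moments $\sigma^2_{j,t}$. With $\lambda=1/20$, the process $\exp\{\pm\lambda\sum_t(\xi_{j,t}-\bar\xi_{j,t})-\lambda^2\sum_t\sigma^2_{j,t}\}$ is a supermartingale. Summing over $j$ and applying Jensen's inequality gives
$$\pm E\sum_t(\xi_{J,t}-\bar\xi_{J,t})\le20H+\tfrac1{20}E\sum_t\sigma^2_{J,t}.\tag{A.2}$$

Write $E(M\mid W,J)-p_0=h_J(W)$, with $|h_j|\le2$. For $n\le t<n+N$, set
$$h_{j,t}=h_j(t,Z_1,\ldots,Z_t,X_{t+1}),\quad U_{j,t}=h_{j,t}\cdot\{Y_{t+1}-\mu_t(X_{t+1})\},\quad S_{j,t}=|h_{j,t}|^2.$$
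Then $U_{j,t}^2\le4S_{j,t}$ and $S_{j,t}^2\le4S_{j,t}$. Let bars denote expectations given $(\Theta,Z_1,\ldots,Z_t)$, taken with $j$ fixed.

We have $E|h_J(W)|^2=E\{h_J(W)\cdot(M-p_0)\}$. Since $(T,X)$ is independent of the sample given $\Theta$, it follows that
$$v:=NE|h_J(W)|^2=E\sum_t\bar S_{J,t}=E\sum_t\bar U_{J,t}.$$
Two applications of (A.2) give
$$E\sum_tS_{J,t}\le\tfrac65v+20H,\qquad v\le E\sum_tU_{J,t}+20H+\tfrac15v.$$
In the filtration generated by $(Z_1,\ldots,Z_t,X_{t+1})$, without $\Theta$, the variable $U_{j,t}$ has conditional mean zero and $S_{j,t}$ is known. A third application gives $E\sum_tU_{J,t}\le20H+\frac15E\sum_tS_{J,t}$. Together these yield $v\le44H+0.44v$. ∎

### Proof of Theorem 1

Let $\tau=N^{-\alpha_k}$. Since risks are bounded and $\alpha_k\ge2/(K+3)$, we may assume that $\tau$ is small. Put
$$s_i=\tau\{N\tau^{(K+2)/2}\}^{2^{i-1}-1}.$$
These scales satisfy (3.1) and $\tau=s_1<\cdots<s_{k+1}=\sqrt\tau$.

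**Step 1: Reduction to a Bayes problem.** Fix a $\tau^2$-net $\mathcal G\subset\Omega$ with at most $\tau^{-C}$ points. Under A2, a randomized $\mathcal G$-valued estimator is a finite collection of nonnegative $L^\infty$ functions summing to one. These collections form a convex weak-* compact set. For each $(P,Q)$, the risk is affine and weak-* continuous on this set.

The minimax theorem (Sion, 1958) applies to any finite set of pairs $(P,Q)$, and compactness extends its conclusion to all pairs. It therefore suffices to find, for each finitely supported prior, a $\mathcal G$-valued estimator $c$ with
$$E\,Q(M,c)\le k\,E R_n(Q)+Ck^2\varepsilon\log N.\tag{A.3}$$
Fix such a prior and use the notation of Lemma 3.

**Step 2: The estimator.** Let $\bar\phi$ be a convex 1-Lipschitz function within $\tau$ of $E(\phi\mid Z_1,\ldots,Z_{n+N})$ on $B_3$. We choose it from a fixed finite set, so that the choices below are measurable.

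Apply Lemma 2 to $F_{\bar\phi}$ and $\mathcal G$, with $s=\sqrt\tau$. The resulting cells cover $\Omega$, because a displacement of $\tau^2$ has local norm at most $C\tau$. Call them *output cells*. Fix an ordering of all possible cell–center pairs, and let $\pi(p)$ be the center of the first output cell containing $p$. The estimator is $c=\pi(p_0)$.

Write
$$a=\phi'(c),\qquad \ell(y)=\phi(y)-\phi(c)-a\cdot(y-c).$$
The function $\ell$ is convex, nonnegative and 2-Lipschitz on $\mathbb R^D$, and $\ell(M)=Q(M,c)$.

For $p\in\Omega$ and $h=p-\pi(p)$, define
$$\kappa(\phi,\pi;p)=\phi\{\pi(p)+2h\}+\phi\{\pi(p)-2h\}-2\phi\{\pi(p)\}\in[0,4].$$
This is linear in $\phi$. Lemma 1 and (A.1) give $\kappa(\bar\phi,\pi;p)\le C\varepsilon$ for every $p$.

Now put $\kappa=\kappa(\phi,\pi;p_0)$, $h=p_0-c$ and $f=f_\phi$. Since $\kappa=\ell(c+2h)+\ell(c-2h)$, convexity gives
$$\ell(p_0)\le\kappa,\qquad\{\nabla f(p_0)-\nabla f(c)\}\cdot h\le\kappa+C\varepsilon.\tag{A.4}$$
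For the second inequality, bound the left side by $f(c+2h)-f(c+h)-f(c)+f(c-h)$. Replacing $f$ by $\ell$ in this expression changes it by at most $C\varepsilon$.

**Step 3: Describing the loss at one scale.** Fix $1\le i\le k$ and let $s=s_{i+1}$. Write $w_\phi=w_{F_\phi}$.

For each $Q$ in the support of the prior, cover $\{x\in B_2:w_\phi(x)\le3s\}$ by the cells that Lemma 2 provides for $F_\phi$. On each cell, $\phi$ is within $C\varepsilon$ of the tangent plane of $f_\phi$ at the center. Round the coefficients of that plane to multiples of $\tau$. The list of these cells and planes is the *signature* of $Q$.

Let $O$ be the union of these cells, and put $V=\{x\in\Omega:B(x,s)\subset O\}$. Both sets are closed and are determined by the signature. Among the losses in the support with this signature, fix one, $\tilde Q_i$, with the smallest minimax risk. Let $\tilde\phi_i$ be its convex generator. Then
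$$R_n(\tilde Q_i)\le R_n(Q),\qquad|\phi-\tilde\phi_i|\le C\varepsilon\ \text{ on }O.\tag{A.5}$$

Because $w_\phi$ is 1-Lipschitz, $w_\phi>2s$ on $\Omega\setminus V$. At any $x\in\Omega$ with $w_\phi(x)\ge2s$, we have on $B(x,s)$
$$\nabla^2f\preceq\tau s^{-2}I,\qquad|\phi(y)-f(x)-\nabla f(x)\cdot(y-x)|\le C\varepsilon.\tag{A.6}$$
The same statements hold for $\tilde\phi_i$.

Only $Cs\tau^{-K/2}$ output cells meet $V$. Indeed, $w_\phi\le4s$ on $O$ by (A.1). Lemma 2, applied to $F_\phi+F_{\bar\phi}$, therefore covers $V$ by $Cs\tau^{-K/2}$ ellipsoids. Each lies in an $F_{\bar\phi}$-ellipsoid of radius $1/4$, and so meets at most $C$ output cells.

Let $J_i$ record the following:

- the signature of $Q$;
- the output cells meeting $V$, and all output cells meeting one of these;
- for each recorded output cell, its center and the value of $\phi'$ there, rounded to multiples of $\tau$.

The logarithm of the number of possible values of $J_i$ is at most $Cs_{i+1}\tau^{-K/2}\log(1/\tau)$. Define
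$$\mathcal F_i=\sigma(W,J_1,\ldots,J_i),\qquad p_i=E(M\mid\mathcal F_i),\qquad p_{k+1}=M.$$
Lemma 3 and (3.1) give
$$E|p_i-p_0|^2\le Ck\,s_i^2\log N,\qquad1\le i\le k.\tag{A.7}$$
At the last scale $s=\sqrt\tau$ we have $O\supset B_2$ and $V=\Omega$. Thus $J_k$ determines $\pi$, and it determines $\phi$ on $B_2$ up to $C\varepsilon$.

**Step 4: The cost of rounding.** Conditioning on the whole sample and using linearity gives
$$E\,\kappa\{\phi,\pi;\mu_t(X_{t+1})\}\le C\varepsilon,\qquad n\le t<n+N.$$
By (A.5), the same holds with $\tilde\phi_k$ in place of $\phi$.

Each value $j$ of $J_k$ specifies a pair $(\tilde\phi_k,\pi)$. Apply (A.2) to the corresponding variables $\xi_{j,t}=\kappa\{\tilde\phi_k,\pi;\mu_t(X_{t+1})\}$, in the filtration that includes $\Theta$. Since $\xi_{j,t}^2\le4\xi_{j,t}$, we obtain
$$E\kappa\le C\varepsilon+CN^{-1}\tau^{-D/2}\log(1/\tau)\le C\varepsilon.\tag{A.8}$$
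Combining (A.4), (A.7), (A.8) and the Lipschitz property of $\ell$,
$$E\ell(p_1)\le Ck\varepsilon.\tag{A.9}$$

**Step 5: Comparing increments.** We claim that, for $1\le i\le k$,
$$E\{\ell(p_{i+1})-\ell(p_i)\}\le E\{\tilde\phi_i(p_{i+1})-\tilde\phi_i(p_i)\}+Ck\varepsilon\log N.\tag{A.10}$$
Let $a^\circ$ be the rounded value of $a$. For $i=k$, the two increments differ by $-a^\circ\cdot(M-p_k)+O(\varepsilon)$. Since $a^\circ$ is $\mathcal F_k$-measurable, the claim follows.

Let $i<k$, $s=s_{i+1}$ and $\psi=\phi-\tilde\phi_i$. For $x\in\Omega$ and $|h|\le s$,
$$|\psi(x+h)+\psi(x-h)-2\psi(x)|\le C\varepsilon.\tag{A.11}$$
This follows from (A.5) if $x\in V$, and from (A.6) for both functions otherwise.

Fix an even smooth probability density $\rho$ supported in $B_1$, and let $\rho_s(h)=s^{-D}\rho(h/s)$. The Hessian $\nabla^2\rho_s$ is even and has integral zero. Integrating the second difference in (A.11) against $\rho_s$ and $\nabla^2\rho_s$ shows that, on $\Omega$,
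$$|\psi-\psi*\rho_s|\le C\varepsilon,\qquad\|\nabla^2(\psi*\rho_s)\|\le C\varepsilon/s^2.$$
Put $b=\nabla(\phi*\rho_s)$ and $\tilde b=\nabla(\tilde\phi_i*\rho_s)$. A Taylor expansion at $p_0$ gives
$$\begin{aligned}\ell(p_{i+1})-\ell(p_i)={}&\tilde\phi_i(p_{i+1})-\tilde\phi_i(p_i)+\{b(p_0)-\tilde b(p_0)-a\}\cdot(p_{i+1}-p_i)\\&+O\big[\varepsilon+\varepsilon s^{-2}\{|p_{i+1}-p_0|^2+|p_i-p_0|^2\}\big].\end{aligned}\tag{A.12}$$

To handle the linear term, we construct a bounded $\mathcal F_i$-measurable vector $v$ with
$$|b(p_0)-a-v|^2\le C\varepsilon(\varepsilon+\kappa)/s^2.\tag{A.13}$$
If the segment $[c,p_0]$ meets $V$, let $x$ be the point of the intersection nearest to $p_0$, and put $v=\tilde b(x)-a^\circ$. Otherwise put $x=c$ and $v=0$.

The vector $v$ is $\mathcal F_i$-measurable. If $p_0$ lies in an output cell meeting $V$, then every output cell containing $p_0$ is recorded, so $c$ and $a^\circ$ are known. If it lies in no such cell, the segment misses $V$, because it lies in the cell of $c$.

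In both cases $|b(x)-a-v|\le C\varepsilon/s$. When the segment meets $V$, this follows from (A.5) on $B(x,s)$. When it does not, (A.6) shows that both $b(c)$ and the subgradient $a$ are within $C\varepsilon/s$ of $\nabla f(c)$.

It remains to compare $b(x)$ with $b(p_0)$ when $x\ne p_0$. By continuity, $w_\phi\ge2s$ on $[x,p_0]$. On this segment (A.6) gives $|b-\nabla f|\le C\varepsilon/s$ and $0\preceq\nabla^2f\preceq\tau s^{-2}I$. Hence
$$|\nabla f(p_0)-\nabla f(x)|^2\le\tau s^{-2}\{\nabla f(p_0)-\nabla f(x)\}\cdot(p_0-x)\le\tau s^{-2}(\kappa+C\varepsilon).$$
The last inequality uses convexity along $[c,p_0]$ and (A.4). This proves (A.13).

The variable $\{v-\tilde b(p_0)\}\cdot(p_{i+1}-p_i)$ has mean zero. Take expectations in (A.12) and apply the Cauchy–Schwarz inequality to the rest of the linear term. Then (A.7), (A.8) and (A.13) give (A.10).

**Step 6: Summing the increments.** For each loss in the support, fix an estimator based on $Z_1,\ldots,Z_n$ whose maximum risk is within $\tau$ of the minimax risk. Let $\tilde m_i$ be the one belonging to $\tilde Q_i$. Given its independent randomization, $\tilde m_i(X)$ is $\mathcal F_i$-measurable. Jensen's inequality and (2.2) yield
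$$E\{\tilde\phi_i(p_{i+1})-\tilde\phi_i(p_i)\}\le E\{\tilde\phi_i(M)-\tilde\phi_i(p_i)\}\le E\,\tilde Q_i\{M,\tilde m_i(X)\}.$$
The loss $\tilde Q_i$ is a function of $Q$ alone. Conditioning on $\Theta$ and using (A.5), the right side is at most $ER_n(Q)+\tau$. Adding (A.9) and the $k$ inequalities (A.10) proves (A.3). ∎

### Proof of Theorem 2

**Step 1: A family of losses.** Move the origin to the barycenter of $\Omega$, and write points as $(u,v)\in\mathbb R^{D-1}\times\mathbb R$. Fix $c_0>0$ such that all class probabilities are at least $1/(2K)$ on $[0,c_0]^D$. Let $\beta>0$ be small.

A *layer* $r$ has a position $v_r$ and a width $a_r$. Suppose that
$$\sum_r\beta/a_r\le1,\qquad\sum_r8a_r\le c_0.\tag{A.14}$$
Place the intervals $[v_r-4a_r,v_r+4a_r]$ in $[0,c_0]$ with disjoint interiors, and define
$$G(v)=\sum_r(2\beta/a_r)(v-v_r)_+,\qquad\phi_0(u,v)=|u|^2+G(v).$$

A *site* $e$ consists of a layer $r$ and a point $u_e$ of the grid of spacing $3\sqrt\beta$ in $[0,c_0]^{D-1}$. The number of sites per layer is of order $\beta^{-(D-1)/2}$, and it is one if $D=1$. Let $\chi_r$ be the affine function agreeing with $G$ at $v_r\pm2a_r$, and put
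$$A_e(u,v)=2u_e\cdot u-|u_e|^2+\chi_r(v).$$
Then
$$\phi_0-A_e\ge|u-u_e|^2+\beta(|v-v_r|/a_r-2),\tag{A.15}$$
with equality when $|v-v_r|\le4a_r$. In particular the *caps* $\{A_e>\phi_0\}$ are disjoint.

For a set $S$ of sites, let $\phi_S=\max(\phi_0,\max_{e\in S}A_e)$. As its subgradient use $\nabla A_e$ in the cap of $e\in S$, and a fixed subgradient of $\phi_0$ elsewhere. Let $Q_S$ be the divergence generated by $-\phi_S$. By (A.14), $Q_S/4\in\mathcal Q$.

Put $x_e^0=(u_e,v_r-2a_r)$ and $x_e^\pm=x_e^0\pm(0,a_r)$. The following properties hold.

(i) If $e\notin S$, then $Q_S$ vanishes on all pairs from $\{x_e^-,x_e^0,x_e^+\}$.

(ii) If $e\in S$, then $Q_S(x_e^0,x_e^\pm)=0$ and $Q_S(x_e^\mp,x_e^\pm)=\beta$.

(iii) If $e\in S$, then $Q_S(x_e^\pm,\mu)\ge\ell_e^\pm(\mu)$ for all $\mu$, where the functions $\ell_e^\pm$ take values in $[0,\beta]$, do not depend on $S$, and satisfy $\ell_e^++\ell_e^-\ge\beta$.

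Properties (i) and (ii) follow from the equality in (A.15), since $\phi_0$ is affine along the segment joining the three points.

For (iii), take $\ell_e^\pm(\mu)=\min\{\beta,Q_{\{e\}}(x_e^\pm,\mu)\}$. The second difference of $\phi_{\{e\}}$ over the three points is $\beta$, which gives $\ell_e^++\ell_e^-\ge\beta$. The supporting planes of $\phi_S$ and $\phi_{\{e\}}$ at $\mu$ agree unless $\mu$ lies in the cap of another site $e'\in S$. In that case the plane of $\phi_S$ is $A_{e'}$, and (A.15) gives $\phi_0-A_{e'}\ge2\beta$ at $x_e^\pm$.

**Step 2: The model.** Let $n'=\lfloor n^{1+\gamma}\rfloor\ge k$. Divide the layers into $k$ groups. Group $i$ has $g_i$ layers of a common width, now denoted $a_i$, and has $N_i$ sites. Each $g_i$ is a multiple of an integer $L$. Put $d_i=\lceil C_1n'a_i^2+5\log_2n'\rceil$, with $C_1$ a large constant, and suppose that
$$d_1+\cdots+d_{i-1}\le N_i/(6L^2),\qquad2\le i\le k.\tag{A.16}$$

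Split the sites of group $i$ into blocks of size $L$, and choose one site uniformly from each block. By the Chernoff bound, two independent choices share more than $2N_i/L^2$ sites with probability at most $\exp\{-N_i/(3L^2)\}$. By (A.16) and a union bound, there are $2^{d_1+\cdots+d_{i-1}}$ such sets, each of size $N_i/L$, with pairwise intersections of size at most $2N_i/L^2$.

The parameter is $\theta=(\theta_1,\ldots,\theta_k)$, with $\theta_i\in\{0,1\}^{d_i}$. Index the sets for group $i$ by $(\theta_1,\ldots,\theta_{i-1})$, and denote them by $S_i(\theta)$. Put $S(\theta)=\bigcup_iS_i(\theta)$.

The covariate is $X=(i,e,\omega)$, where $i$ is a uniform group. Given $i$, the site $e$ is uniform in that group and $\omega$ is independently uniform on $\{0,1\}^{d_i}$. The class label has mean
$$m_\theta(i,e,\omega)=\begin{cases}x_e^0+(-1)^{\theta_i\cdot\omega}(0,a_i),&e\in S_i(\theta),\\x_e^0,&e\notin S_i(\theta).\end{cases}$$

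**Step 3: Each loss has small minimax risk.** For the loss $Q_{S(\theta)}$, use the fixed function $m_\theta$ as the estimator. Suppose that the true parameter $\theta'$ first differs from $\theta$ in coordinate $j$.

Groups before $j$ contribute no loss. In group $j$ the sets $S_j(\theta)$ and $S_j(\theta')$ agree, and the signs differ for half of the values of $\omega$. In later groups, (i) and (ii) show that only sites in $S_i(\theta)\cap S_i(\theta')$ contribute. Hence
$$R_n(Q_{S(\theta)})\le\frac{\beta}{2kL}\Big(1+\frac{4k}{L}\Big).\tag{A.17}$$

**Step 4: A common estimator pays in every group.** We use a second-moment form of the soft covering argument of Wyner (1975). Let $\theta$ be uniform. Let $P^{(j)}$ be the law of one observation when the means in all groups after $j$ are replaced by $x_e^0$. This law depends only on $\theta_1,\ldots,\theta_j$.

Fix $\theta_1,\ldots,\theta_{j-1}$ and put $\Lambda_{\theta_j}=dP^{(j)}/dP^{(j-1)}$. The characters $(-1)^{\theta_j\cdot\omega}$ are orthogonal. Thus, under $P^{(j-1)}$,
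$$E(\Lambda_{\theta_j}\Lambda_{\theta_j'})=1\quad(\theta_j\ne\theta_j'),\qquad E\Lambda_{\theta_j}^2\le1+Ca_j^2.$$
Average the $n'$-fold products of $P^{(j)}$ uniformly over any set of at least $2^{d_j-1}$ values of $\theta_j$. The chi-square divergence of this mixture from the $n'$-fold product of $P^{(j-1)}$ is at most $2^{1-d_j}\exp(Cn'a_j^2)\le(n')^{-4}$. The total variation distance is therefore at most $(n')^{-2}$.

Now condition on a test point $(i,e,\omega)$ and on $\theta_1,\ldots,\theta_{i-1}$, with $e\in S_i(\theta)$ and $\omega\ne0$. The two signs at this point are equally likely, and each leaves $\theta_i$ uniform on half of its cube. Apply the preceding bound successively for $j=k,k-1,\ldots,i$. Under either sign, the law of the sample is within $1/n'$ of the $n'$-fold product of $P^{(i-1)}$.

By (iii), the conditional expected loss is at least $\beta/2-\beta/n'$. The event that $e\in S_i(\theta)$ and $\omega\ne0$ has probability at least $(1-1/n')/L$. Hence every estimator using $n'$ observations satisfies
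$$\max_\theta r(\hat m;Q_{S(\theta)})\ge\frac\beta{2L}\Big(1-\frac3{n'}\Big).\tag{A.18}$$

**Step 5: Choice of parameters.** Take $\mathcal Q_n=\{Q_{S(\theta)}/4\}$, and choose $\beta$ so that the right side of (A.17) equals $4n^{-\alpha}$. The ratio of the bounds (A.18) and (A.17) is $k(1-3/n')/(1+4k/L)$. Take $a_i=k\beta g_i$, so that the first condition in (A.14) holds.

For (a), the assumption $\alpha>\alpha_{k-1}$ lets us choose $\xi>0$ with
$$\xi>1-\alpha(D+3)/2,\qquad(2^{k-1}-1)\xi<\alpha/2.$$
Set $L=\lceil\log n\rceil$ and $g_i=L\lceil n^{(2^{i-1}-1)\xi}\rceil$. Then $\beta=n^{-\alpha+o(1)}$ and $\sum_ig_ia_i=O(\beta g_k^2)\to0$, which completes (A.14). For $i\ge2$, the number $N_i$ grows polynomially, and
$$\frac{N_i}{n'a_{i-1}^2}=n^{\xi-1+\alpha(D+3)/2-\gamma+o(1)}.$$
The exponent is positive for small $\gamma$, so (A.16) holds for large $n$. The ratio of the two bounds tends to $k$.

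For (b), set $k=\lceil n^\gamma\rceil$, $L=4k$ and $g_i=L\lceil n^{5\gamma}\rceil$. Then $\beta$, $a_i$ and $\sum_ig_ia_i$ are all $n^{-\alpha+O(\gamma)}$, so (A.14) holds for small $\gamma$. Moreover,
$$N_i/L^2\ge C^{-1}n^{4\gamma}\beta^{-(D-1)/2},\qquad\sum_id_i\le n^{1-2\alpha+O(\gamma)}+Ck\log n.$$
Since $\alpha(D-1)/2>1-2\alpha$, condition (A.16) holds for small $\gamma$ and large $n$. The ratio is eventually at least $k/3\ge n^{\gamma/2}$. Replacing $\gamma$ by $\gamma/2$ completes the proof. ∎

### Proof of Theorem 3

(a) Follow the proof of Theorem 1 with a prior on $\mathcal P\times\mathcal Q^{\rm sm}$, with $\tau=N^{-2/(K+1)}$, and with a single record $J_1$ at scale $\sqrt\tau$. Lemma 3 gives
$$E|p_1-p_0|^2\le CN^{-1}\tau^{-D/2}\log(1/\tau)=C\varepsilon.$$
Smoothness gives $\ell(p_1)\le|p_1-c|^2/2$, and $|p_0-c|\le\sqrt\tau$. Hence $E\ell(p_1)\le C\varepsilon$. The case $i=k$ of Step 5 has error $O(\varepsilon)$, so Step 6 gives $E\{\ell(M)-\ell(p_1)\}\le ER_n(Q)+C\varepsilon$.

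(b) Use the construction of Theorem 2 with
$$k=\lceil n^\gamma\rceil,\quad L=4k,\quad a_i=\sqrt\beta,\quad g_i=L\lfloor c_0/(8kL\sqrt\beta)\rfloor,$$
where $\beta=n^{-\alpha+O(\gamma)}$ is fixed below. Condition (A.14) holds. We have $N_i=n^{\alpha D/2+O(\gamma)}$ and $n'a_i^2=n^{1-\alpha+O(\gamma)}$. Since $\alpha>2/(D+2)$, condition (A.16) holds for small $\gamma$.

The subgradients of $\phi_S$ vary by at most $C\sqrt\beta$ on any ball of radius $\sqrt\beta$. Put $\zeta=L^{-4}$ and $h=\zeta\sqrt\beta$. Then $\phi_S*\rho_h$ has Hessian norm at most $C/\zeta$. Its divergence is $E\,Q_S(\nu+hU,\mu+hU)$, where $U$ has density $\rho$ and $Q_S$ is extended to $\mathbb R^D$ by the same formulas.

Let $\ell$ be $\phi_S$ minus any supporting plane. Moving a distance $\sqrt\beta$ from $\nu$ against a subgradient of $\ell$, and using $\ell\ge0$, shows that this subgradient has norm at most $\{\ell(\nu)+C\beta\}/\sqrt\beta$. Therefore
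$$|\ell(\nu+hU)-\ell(\nu)|\le C\zeta\{\ell(\nu)+\beta\}.$$
It follows that (iii) holds for the smoothed divergence up to an error $C\zeta\beta$, with $E\,\ell_e^\pm(\mu+hU)$ in place of $\ell_e^\pm(\mu)$. For the pairs in (i) and (ii), and for the pairs $(x_e^\pm,x_e^\pm)$, shifting the second argument by $hU$ adds at most $h^2$ to $Q_S$. Those values therefore also change by at most $C\zeta\beta$.

The bounds (A.17) and (A.18) thus change by $O(\zeta\beta)=o\{\beta/(kL)\}$, and their ratio remains at least $k/3$ for large $n$. Multiplying the smoothed divergences by $\zeta/C$ puts them in $\mathcal Q^{\rm sm}$. Choose $\beta$ so that the resulting bound on $R_n$ equals $n^{-\alpha}$, which gives $\beta=n^{-\alpha+O(\gamma)}$. Finally, replace $\gamma$ by $\gamma/2$. ∎

### Proof of Proposition 1

Use the reduction in Step 1 of the proof of Theorem 1, with a finite $N^{-1}$-net of $\Omega$. Let $c$ be the point of the net nearest to $p_0$, and put $p=E(M\mid W,Q)$. By (2.2) and the argument of Step 6,
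$$E\,Q(M,c)\le ER_n(Q)+E\,Q(p,c)\le ER_n(Q)+2E|p-p_0|+2/N.$$
Lemma 3 with $J=Q$ completes the proof. ∎
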